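\documentclass[letterpaper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,mdframed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\yes}{\Pi_{\mathrm{YES}}}
\newcommand{\no}{\Pi_{\mathrm{NO}}}

\title{Geometric Covering using Excursion Sets of Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stream of at most $n$ vectors in $\R^d$ is promised either to lie in $k_1$ balls of radius $\eps$, or to contain $k_2$ vectors at mutual distances at least $\delta$. Gon\c{c}alves, Keren, Shahar and Yehuda proposed to decide between these cases from the maxima of random fields. Their test succeeds for some parameters, which are identified numerically.

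We give a one-pass algorithm that stores $O(\eta^{-2}+\log^2 n)$ vectors and succeeds whenever
\[
k_2\ge(1+\eta)\,k_1\left\lfloor\exp\left(C\min\{d,\log n\}\,\eps^2/\delta^2\right)\right\rfloor .
\]
In particular, a separation $\delta/\eps=O(\sqrt d)$ suffices for every number of clusters and every accuracy $\eta$. The separation obtained from consistent hashing is of order $d/\log d$, and we prove that no algorithm which reads only the maxima of polynomially many fields can do better than that. Our algorithm instead samples the connected pieces of the data on which a field exceeds a threshold. It uses only the Gaussian width of the clusters, and in that generality its range of parameters is optimal up to the value of $C$ and the factor $1+\eta$.
\end{abstract}

\maketitle

\section{Introduction}
How many clusters does a set $S\subseteq\R^d$ have? The question becomes difficult when $S$ is seen only once, and the clusters are so numerous that we cannot keep a representative of each.

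We study the promise problem of Gon\c{c}alves, Keren, Shahar and Yehuda \cite{GKSY}. In case $\yes$, the set $S$ lies in a union of $k_1$ balls of radius $\eps$. In case $\no$, it contains $k_2$ vectors whose mutual distances are at least $\delta$. The balls may overlap, and the order of the data is arbitrary. We want both the \emph{separation} $\delta/\eps$ and the \emph{ratio} $k_2/k_1$ to be small. Two examples explain why.

\subsection{Counting with Near-Duplicates}
Suppose that each vector is a noisy copy of some object, with noise of norm at most $\eps$. Without noise, sketches in the style of Flajolet and Martin \cite{FM} count the objects within a factor $1+\eta$. The promise problem with $k_2=(1+\eta)k_1$ asks for the same accuracy in the presence of noise. The separation says how different two objects must be before we insist on counting both.

\subsection{Estimating the Radius of a Clustering}
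Suppose instead that $k$ is given, and we want the smallest radius at which $k$ balls cover $S$. Solving the promise problem for a geometric sequence of radii gives an estimate. The separation is then the approximation factor, and the ratio measures how many additional centers are allowed.

\subsection{Our Contribution}
The main algorithm of \cite{GKSY} draws several random fields and checks how many of their maxima on $S$ exceed a threshold. It searches numerically for a threshold and a length scale that separate the two cases, and it reports failure when there are none. We give an algorithm with explicit parameters, which works in a range that no choice of fields and thresholds in that scheme can reach.

The \emph{Gaussian width} of a finite set $Q$ is $w(Q)=\E\max_{x\in Q}\xi\cdot x$, where $\xi\sim N(0,I_d)$. Put $d_*=\min\{d,2\log n\}$. A set of at most $n$ vectors in a ball of radius $\eps$ has width at most $\eps\sqrt{d_*}$.

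\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $W,\delta>0$ and $0<\eta\le1$, and suppose that
\begin{equation}\label{eq:main}
k_2\ \ge\ (1+\eta)\,k_1\left\lfloor\exp\left(CW^2/\delta^2\right)\right\rfloor .
\end{equation}
Then there is a one-pass algorithm which, on every stream of at most $n$ vectors in $\R^d$, with probability at least $2/3$,
\begin{enumerate}
\item answers YES if $S$ is a union of at most $k_1$ sets of Gaussian width at most $W$;
\item answers NO if $S$ contains $k_2$ vectors at mutual distances at least $\delta$.
\end{enumerate}
It stores $O(\eta^{-2}+\log^2n)$ vectors, including the description of its random fields, and performs $O(d(\eta^{-2}+\log^2n))$ operations per input vector.

In particular, with $W=\eps\sqrt{d_*}$ it distinguishes $\yes$ from $\no$. For $\delta\ge\eps\sqrt{2Cd_*}$, the only requirement is $k_2\ge(1+\eta)k_1$.
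\end{theorem}

For clusters of width $W$, condition \eqref{eq:main} is optimal up to the value of $C$ and the factor $1+\eta$, even with unlimited memory (Lemma~\ref{lem:relation}).

Our second result shows that it is necessary to look beyond maxima. An \emph{$m$-maxima algorithm} draws functions $f_1,\dots,f_m:\R^d\to\R$ from an arbitrary joint distribution, independently of the input. Its answer is an arbitrary function of its randomness and of the numbers $\max_Sf_1,\dots,\max_Sf_m$. The algorithm of \cite{GKSY} has this form for every choice of kernel.

\begin{theorem}\label{thm:lower}
Let $\delta\ge2\eps$ and $k_2>k_1$. Suppose that an $m$-maxima algorithm distinguishes $\yes$ from $\no$ with probability at least $2/3$ on all sets of at most $7^dk_1+2k_2$ vectors. Then, for an absolute constant $c>0$,
\[
\log\frac{40\,mk_2}{k_1}\ \ge\ c\,\frac{\eps}{\delta}\sqrt{d\,\min\{d,\log k_2\}}.
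\]
\end{theorem}

For example, take $k_1=\lceil e^d\rceil$ and $k_2=2k_1$, so that these inputs have $\log n=O(d)$. With polynomially many maxima, the separation must be $\Omega(d/\log d)$. Theorem~\ref{thm:main} achieves $O(\sqrt d)$ with memory and update time polynomial in $d$. More generally, for $k_2\ge e^d$, the exponent $d\eps/\delta$ in the ratio is replaced by $d\eps^2/\delta^2$.

The idea, informally, is as follows. For a field with correlation length about $\delta$, a cluster may exceed a threshold $T$ about $e^{TW/\delta}$ times as often as a single point does. A test based on the maximum has to use a threshold at which almost all clusters disappear, and there this bias is large. We use a much lower threshold, just high enough to break the data into isolated pieces, and we count the pieces by sampling their last vectors. If the data around a point is too rich to be broken up, we pass to a rougher field and a higher threshold. The same richness then raises the field near that point, by enough to pay for the larger bias.

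The improvement has a price. The sketch of \cite{GKSY} has size independent of $n$, and two such sketches can be merged. Ours is sequential and grows with $\log n$. In a distributed setting, the communication can still be made independent of the number of vectors (Corollary~\ref{cor:dist}). Our constants are large, and we have not tried to optimize them.

\subsection{Previous Work}
A greedily chosen net solves the problem with constant separation, but it stores $k_1$ vectors; see \cite{CCFM}. Jiang, Krauthgamer and Sapir \cite{JKS} approximate the $k$-center radius within $O(\alpha)$ in space $2^{d/\alpha^2}\mathrm{poly}(kd\log n)$, even with deletions. Their memory is also polynomial in the number of clusters.

The closest general bound whose memory avoids this dependence comes from the \emph{consistent hashing} of Czumaj, Filtser, Jiang, Krauthgamer, Vesel\'y and Yang \cite{CFJ}, which builds on \cite{Fil}. It partitions $\R^d$ into cells of diameter less than $\delta$ so that each ball of radius $\eps$ meets at most $\mathrm{poly}(d)e^{O(d\eps/\delta)}$ cells. Counting the nonempty cells solves the promise problem with a ratio of this size, and also permits deletions. In the regime $d=\Theta(\log n)$, this gives separation $O(\log n/\log\log n)$ with polylogarithmic ratio. We know of no smaller separation in earlier work with polylogarithmic memory and unrestricted $k_1$. For streams without deletions, Theorem~\ref{thm:main} gives separation $O(\sqrt{\log n})$ with ratio $1+\eta$.

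Counting with near-duplicates was studied in \cite{CZ16,CZ18}, mainly for well-separated clusters in low dimension. Zhang \cite{Zha} treats general metric spaces with memory about $\sqrt n$. The recent MaxSketch of Tsikouras, Caramanis and Tzamos \cite{TCT} attains ratio $1+\eta$ from $O(\eta^{-2})$ Gaussian maxima. It assumes unit vectors, centers with inner products $O(\eta/\log n)$, and separation $\Omega(\eta^{-1}\log n)$. We assume nothing about the positions of the centers, and our separation does not depend on $\eta$.

Several of our tools are borrowed. Sampling items and discarding them when a neighbor arrives is used by Cormode, Dark and Konrad \cite{CDK}, and for exact duplicates by Chakraborty, Vinodchandran and Meel \cite{CVM}. Our field is built from the random features of Rahimi and Recht \cite{RR}, which are closely related to the sine field of \cite{GKSY}. Lemma~\ref{lem:field} is a relative error bound of the kind proved by Chen and Phillips \cite{CP}. Lemma~\ref{lem:group} is a variant of Talagrand's strengthening of Sudakov's inequality \cite{Tal}. The choice of a scale by a stopping rule is in the spirit of region growing \cite{Awe}, and the separate treatment of small and large components recalls \cite{CRT}. In Theorem~\ref{thm:lower}, the use of isoperimetry parallels the lower bound for sparse partitions in \cite{Fil}; a ball with an added outlier is also the hard input in \cite{PSW}. What is new here is the excursion set test and the reduction that brings its ratio down to $1+\eta$.

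\subsection{Paper Structure}
Section~\ref{sec:prelim} collects definitions and standard facts. Section~\ref{sec:coarse} presents the excursion set test, which has ratio $\exp(O(1+W^2/\delta^2))$. Section~\ref{sec:fine} completes the proof of Theorem~\ref{thm:main} and gives two applications. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Norms are Euclidean, $\log$ is the natural logarithm, and $B(v,r)$ is a closed ball. A set is \emph{$r$-separated} if its mutual distances are at least $r$. We write $\Phi$ for the standard normal distribution function.

The stream $X$ is fixed before the algorithm makes its random choices, and an upper bound $n\ge16$ on its length is known. Its entries are called \emph{items}; two occurrences of one vector are different items. The set of vectors that occur is $S$. As in \cite{GKSY}, we compute with real numbers.

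\subsection{Gaussian Inequalities}
We use the following standard facts \cite{AT,Led,Ver}. All Gaussian families are finite and centered, and $C_0\ge1$ is an absolute constant.
\begin{itemize}
\item[(G1)] (Sudakov--Fernique.) If $\E(U_x-U_y)^2\le\E(V_x-V_y)^2$ for all $x,y$, then $\E\max U_x\le\E\max V_x$.
\item[(G2)] (Concentration.) If all $U_x$ have variance at most $v$, and $M=\max U_x$, then for $u\ge0$ each of $\Pr(M\ge\E M+u)$ and $\Pr(M\le\E M-u)$ is at most $e^{-u^2/(2v)}$.
\item[(G3)] (Sudakov.) An $r$-separated subset of a set of width at most $W$ has at most $\exp(C_0W^2/r^2)$ elements.
\item[(G4)] The expected maximum of $m$ Gaussians of variance at most $1$ is at most $\sqrt{2\log m}$. For independent standard Gaussians it is at least $\sqrt{2\log m}-C_0$.
\item[(G5)] (Isoperimetry.) Let $\mu=N(v,\theta^2I_d)$, and let $E$ be a Borel set with $\mu(E)=\Phi(t)$. The open $r$-neighborhood of $E$ has measure at least $\Phi(t+r/\theta)$.
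\end{itemize}
We also use the Chernoff bound in the following form \cite{MU}: a sum $Y$ of independent Bernoulli variables satisfies
\begin{equation}\label{eq:chernoff}
\Pr(Y\ge L)\le2^{-L}\qquad\text{whenever }L\ge6\,\E Y.
\end{equation}

\subsection{Gaussian Width and the Two Conditions}
\begin{definition}
A finite set is \emph{$(k,W)$-narrow} if it can be partitioned into at most $k$ sets of Gaussian width at most $W$. We call these sets \emph{clusters}.
\end{definition}

Width is monotone under inclusion, so a union can always be turned into a partition. It is also invariant under translation. By $\E\|\xi\|\le\sqrt d$ and (G4), every set in $\yes$ with at most $n$ vectors is therefore $(k_1,\eps\sqrt{d_*})$-narrow. Since $w(\{x,y\})=\|x-y\|/\sqrt{2\pi}$, we also have
\begin{equation}\label{eq:diam}
\mathrm{diam}(Q)\le3w(Q).
\end{equation}

\begin{lemma}\label{lem:relation}
A $\delta$-separated subset of a $(k_1,W)$-narrow set has at most $k_1\lfloor e^{C_0W^2/\delta^2}\rfloor$ elements. In sufficiently high dimension, there is a $(k_1,W)$-narrow, $\delta$-separated set with $k_1\lfloor e^{W^2/\delta^2}\rfloor$ elements.
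\end{lemma}
\begin{proof}
For the first claim, apply (G3) to each cluster. For the second, let $N=\lfloor e^{W^2/\delta^2}\rfloor$, and take $N$ orthogonal vectors of length $\delta/\sqrt2$. They are $\delta$-separated, and by (G4) their width is at most $\delta\sqrt{\log N}\le W$. Take $k_1$ distant translates of this set.
\end{proof}

\subsection{Last Items}
\begin{definition}
An item of a stream is \emph{$r$-last} if no later item of that stream is within distance $r$ of it. An \emph{$r$-chain} is a sequence of items, in order of arrival, in which consecutive items are within distance $r$.
\end{definition}

\begin{lemma}\label{lem:last}
In any stream:
\begin{enumerate}
\item two distinct $r$-last items are at distance greater than $r$;
\item every item starts an $r$-chain that ends at an $r$-last item;
\item for any $p$, one can maintain a list that contains each $r$-last item of the current prefix independently with probability $p$, while storing nothing else.
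\end{enumerate}
\end{lemma}
\begin{proof}
For (1), apply the definition to the earlier of the two items. For (2), keep moving to a later item within distance $r$ until there is none. For (3), when $x$ arrives, delete all listed items within distance $r$ of $x$, and then insert $x$ with probability $p$.
\end{proof}

We call the list in (3) a \emph{$p$-sample of the $r$-last items}.

\section{Excursion Sets for Geometric Clustering}\label{sec:coarse}
Last items alone may miss most of the data: a long path, presented from one end to the other, has only one. We use a random field to cut such paths.

For use in Section~\ref{sec:fine}, we allow some items to be \emph{marked}. The marks are determined by the stream. We assume that the mark of a stored item can be computed as the later items pass, using one extra bit and $O(d)$ operations per item. The simplest example is that all items are marked.

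\begin{proposition}\label{prop:coarse}
Let $C_1=200(164+C_0)$ and $K=C_1\max\{1,W/\delta\}$. Let $k,\ell_1,\ell_2$ be positive integers with $k\ge\ell_1$ and $\ell_2\ge e^{K^2/2}\ell_1$. There is a one-pass test, storing $O((k/\ell_1+\log n)\log\log n)$ vectors, with the following properties.
\begin{enumerate}
\item If $S$ is $(k,W)$-narrow, and at most $\ell_1$ of its clusters contain marked items, the test answers YES with probability at least $0.9$.
\item If $S$ has a $\delta$-separated subset $P$ of size $\ell_2$, and every item within distance $\delta/4$ of $P$ is marked, the test answers NO with probability at least $0.9$.
\end{enumerate}
Its time per item is $O(d)$ times the bound on the number of stored vectors.
\end{proposition}

The rest of this section proves the proposition. We scale so that $\delta=1$. We assume $\ell_2\le n$, since otherwise the test can always answer YES. Throughout, $\rho=10^{-4}$.

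\subsection{Constructing the Random Field}
Draw independent frequencies $\omega_1,\dots,\omega_D\sim N(0,I_d)$ and independent standard Gaussians $\xi_i,\xi_i'$. Define
\begin{equation}\label{eq:field}
g(x)=\frac1{\sqrt D}\sum_{i=1}^D\bigl(\xi_i\cos(\omega_i\cdot x)+\xi_i'\sin(\omega_i\cdot x)\bigr).
\end{equation}
Given the frequencies, $g$ is exactly a centered Gaussian field of variance $1$. Its covariance is $\psi(x-y)$, where $\psi(z)=\frac1D\sum_i\cos(\omega_i\cdot z)$.

\begin{lemma}\label{lem:field}
Let $Z\subset\R^d$ be finite. If $D$ is at least a sufficiently large constant times $\log(2|Z|)$, then with probability at least $0.99$,
\[
\bigl|\psi(z)-e^{-\|z\|^2/2}\bigr|\le\tfrac\rho2\bigl(1-e^{-\|z\|^2/2}\bigr)\qquad\text{for all }z\in Z.
\]
\end{lemma}
\begin{proof}
The case $z=0$ is trivial. For $z\ne0$, the variables
\[
V_i=\frac{1-\cos(\omega_i\cdot z)}{1-e^{-\|z\|^2/2}}
\]
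are independent with mean $1$. The numerator is at most $\min\{2,(\omega_i\cdot z)^2/2\}$, and the denominator is at least $\frac13\min\{1,\|z\|^2\}$. Hence $0\le V_i\le6+2\zeta_i^2$, where $\zeta_i=\omega_i\cdot z/\|z\|$ is standard normal. So the $V_i$ are subexponential, uniformly in $z$. By Bernstein's inequality \cite{Ver}, their average is within $\rho/2$ of $1$ except with probability $2e^{-\Omega(D)}$. Take a union bound over $Z$.
\end{proof}

\subsection{The Maximum on Many Distant Sets}
The next lemma says that the contributions of the number of sets and of their individual maxima add in squares.

\begin{lemma}\label{lem:group}
Let $h$ be a centered Gaussian field of variance $1$ on the union of disjoint, nonempty, finite sets $Q_1,\dots,Q_m$. Suppose that $\Cov(h(x),h(y))\le\rho$ whenever $x,y$ lie in different sets, and that $\E\max_{Q_i}h\ge\beta\ge0$ for all $i$. Then
\[
\E\max_{Q_1\cup\dots\cup Q_m}h\ \ge\ \sqrt{(1-\rho)(\beta^2+2\log m)}-C_0.
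\]
\end{lemma}
\begin{proof}
Take copies $h_1,\dots,h_m$ of $h$ and standard Gaussians $\zeta_1,\dots,\zeta_m$, all independent. For $\lambda,\lambda'\ge0$ with $\lambda^2+\lambda'^2=1-\rho$, set $U_x=\lambda h_i(x)+\lambda'\zeta_i$ for $x\in Q_i$.

Within one set, the increments of $U$ are no larger in variance than those of $h$, because $\lambda\le1$. Across two sets, $\E(U_x-U_y)^2=2(1-\rho)\le\E(h(x)-h(y))^2$. By (G1), $\E\max h\ge\E\max U$.

First choose $i$ to maximize $\zeta_i$, and then maximize $h_i$ on $Q_i$. This gives $\E\max U\ge\lambda\beta+\lambda'e_m$, where $e_m=\E\max_i\zeta_i\ge0$. The best choice of $\lambda,\lambda'$ yields $\sqrt{(1-\rho)(\beta^2+e_m^2)}$. This expression is $1$-Lipschitz in $e_m$, so (G4) finishes the proof.
\end{proof}

\subsection{The Test}
The test runs several \emph{levels} $j=0,\dots,J$ in parallel. Put
\[
K_j=2^jK,\qquad s_j=2^{-j-4},\qquad N_j=\lceil2^{-j-1}\ell_2\rceil .
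\]
Let $J$ be the least $j\ge0$ with $e^{200K_j^2}\ge N_j$. Thus $J=O(\log\log n)$. Set $\beta_0=0$, and $\beta_j=K_j$ for $j\ge1$. For $0\le j\le J$, define
\begin{gather*}
m_j=\min\bigl\{N_j,\lceil e^{200K_j^2}\rceil\bigr\},\qquad G_j=\lfloor N_j/m_j\rfloor,\qquad p_j=\min\{1,10/G_j\},\\
\tau_j=\sqrt{\beta_j^2+2\log m_j},\qquad T_j=\sqrt{1-\rho}\;\tau_j-C_0-4 .
\end{gather*}
In the analysis, we will form $G_j$ groups of $m_j$ points of $P$, and $T_j$ is a height that each group is likely to reach. Note that $G_J=p_J=1$. The definitions give
\begin{equation}\label{eq:par}
p_j\le\frac{40\cdot2^jm_j}{\ell_2},\qquad \tau_j\le21K_j,\qquad\text{and}\qquad\tau_j\ge20K_j\ \text{ if }j<J,
\end{equation}
where the first inequality uses $G_j\ge N_j/(2m_j)$. The choice of $C_1$ gives
\begin{equation}\label{eq:const}
v_j:=\frac{10W}{s_j}+C_0+4\le\frac{K_j}{200},\qquad\frac{C_0W^2}{s_j^2}\le\frac{K_j^2}{10}.
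\end{equation}

\begin{mdframed}
\textbf{The excursion set test.}
\begin{enumerate}
\item Draw $g$ as in \eqref{eq:field}, with $D=\Theta(\log n)$. Let $g_j(x)=g(5x/s_j)$, and let $X_j$ be the substream of items $x$ with $g_j(x)\ge T_j$.
\item For each $j<J$, maintain a $p_j$-sample of the $s_j$-last items of $X_j$.
\item At level $J$, add an item of $X_J$ to the list if its distance from every item on that list exceeds $s_J$. Never delete from this list.
\item If any list reaches size $L=\lceil6k/\ell_1+\log_2(100n(J+1))\rceil$, stop and answer NO.
\item At the end, answer NO if some list contains a marked item. Otherwise answer YES.
\end{enumerate}
\end{mdframed}

The bounds on memory and time are immediate. In the analysis, we imagine that the lists continue to be updated after an overflow in step 4.

Apply Lemma~\ref{lem:field} to the at most $n^2(J+1)$ vectors $5(x-y)/s_j$ with $x,y\in S$ and $j\le J$. At a cost of $0.01$ in probability, fix frequencies for which its conclusion holds. All probabilities and expectations below are conditional on these frequencies. For $x,y\in S$ and nonempty $Q\subseteq S$, we have
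\begin{align}
\Cov(g_j(x),g_j(y))&\le\rho\qquad\text{if }\|x-y\|\ge s_j,\label{eq:far}\\
\E\max_Qg_j&\le10\,w(Q)/s_j,\label{eq:near}\\
\E\max_Qg_j&\le2\,\E\max_Qg_{j+1}\qquad\text{if }j<J.\label{eq:mono}
\end{align}
Indeed, \eqref{eq:far} follows from $e^{-25/2}<\rho/2$. For $z=5(x-y)/s_j$, the lemma gives $2(1-\psi(z))\le4\|z\|^2$, and for $j<J$ it also gives $1-\psi(z)\le4(1-\psi(2z))$. By (G1), these imply \eqref{eq:near} and \eqref{eq:mono}.

\subsection{Analysis for Clusterable Sets}
Assume the hypothesis of Proposition~\ref{prop:coarse}(1). For a cluster $Q$, (G2) and \eqref{eq:near} give
\begin{align*}
\Pr\Bigl(\max_Qg_j\ge T_j\Bigr)
&\le\exp\Bigl(-\tfrac12\bigl(\sqrt{1-\rho}\,\tau_j-v_j\bigr)_+^2\Bigr)\\
&\le\exp\Bigl(-\tfrac12(1-\rho)\tau_j^2+\tau_jv_j\Bigr)
\le\frac1{m_j}\exp\Bigl(-\tfrac12\beta_j^2+0.15K_j^2\Bigr).
\end{align*}
The last step uses $\rho\tau_j^2/2\le0.023K_j^2$ and $\tau_jv_j\le0.105K_j^2$.

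Let $Y_j$ be $e^{K_j^2/10}$ times the number of clusters that meet $X_j$. Define $Y_j'$ in the same way, counting only clusters that contain marked items of $X$. By (G3) and \eqref{eq:const}, every $s_j$-separated set of items of $X_j$ has at most $Y_j$ elements, of which at most $Y_j'$ are marked. This applies to the $s_j$-last items of every prefix of $X_j$, and to the list at level $J$. By \eqref{eq:par},
\[
p_j\,\E Y_j'\le40\cdot2^j\,\frac{\ell_1}{\ell_2}\,e^{-\beta_j^2/2+K_j^2/4}\le40\cdot2^je^{-K_j^2/4}.
\]
The second inequality uses $\ell_2\ge e^{K^2/2}\ell_1$ when $j=0$, and $\beta_j=K_j$ when $j\ge1$. The right-hand sides sum to less than $0.01$. Hence step 5 finds a marked item with probability at most $0.01$.

The same computation, with $k$ clusters in place of $\ell_1$, gives $\sum_jp_j\E Y_j\le0.01k/\ell_1$. So with probability at least $0.99$, the field satisfies $p_jY_j\le k/\ell_1$ for every $j$. Fix such a field. The list at level $J$ cannot overflow. At any given time, each other list has size at least $L$ with probability at most $2^{-L}$, by \eqref{eq:chernoff}. A union bound over times and levels bounds the probability of overflow by $0.01$. The total error is at most $0.04$, which proves (1).

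\subsection{Analysis for Sets that are Far from Clusterable}
Assume the hypothesis of Proposition~\ref{prop:coarse}(2). An overflow gives the correct answer, so it is enough to find a marked item in a final list.

Let $r_j=\frac14(1-2^{-j})$, so that $r_{j+1}=r_j+2s_j<\frac14$. For $z\in P$, define a ball and a shell in the data:
\[
B_j(z)=S\cap B(z,r_j),\qquad A_j(z)=\{x\in S:\ r_j+s_j<\|x-z\|\le r_{j+1}\}.
\]
The \emph{type} of $z$ is the largest $j\le J$ such that $\E\max_{B_j(z)}g_j\ge\beta_j$. It exists because $j=0$ qualifies. Since $\sum_{j\le J}2^{-j-1}<1$, some type $j$ is shared by at least $N_j$ points of $P$. Fix this $j$, and form $G_j$ disjoint groups of $m_j$ such points.

The sets $B_j(z)$ for different $z$ are at distance at least $\frac12\ge s_j$. By \eqref{eq:far} and Lemma~\ref{lem:group}, the expected maximum of $g_j$ over the balls of one group is at least $T_j+4$. Thus (G2) gives, for each group,
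\begin{equation}\label{eq:hit}
\Pr\bigl(X_j\text{ meets }B_j(z)\text{ for some }z\text{ in the group}\bigr)\ge1-e^{-8}.
\end{equation}

Suppose first that $j=J$. Every item of $X_J$ is within $s_J$ of a listed item. On the event in \eqref{eq:hit}, some listed item is therefore within $r_J+s_J<\frac14$ of $P$. It is marked, as required.

Now let $j<J$, and let $z$ have type $j$. We show that $X_j$ is very unlikely to meet both the ball and the shell of $z$. We may assume that the shell is nonempty. By \eqref{eq:mono} and the maximality of the type,
\[
\E\max_{B_{j+1}(z)}g_j\le2K_{j+1}=4K_j .
\]
Consider the Gaussian family $g_j(x)+g_j(y)$, indexed by $x\in B_j(z)$ and $y\in A_j(z)$. Both sets lie in $B_{j+1}(z)$, so its expected maximum is at most $8K_j$. By \eqref{eq:far}, its variances are at most $2+2\rho$. Also $T_j\ge19.9K_j$, by \eqref{eq:par} and \eqref{eq:const}. Hence (G2) gives
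\begin{equation}\label{eq:both}
\Pr\bigl(X_j\text{ meets both }B_j(z)\text{ and }A_j(z)\bigr)\le\exp\Bigl(-\frac{(2T_j-8K_j)^2}{4+4\rho}\Bigr)\le e^{-250K_j^2}.
\end{equation}

Call a group \emph{successful} if it contains a point $z$ such that $X_j$ meets $B_j(z)$ and misses $A_j(z)$. Since $m_j\le2e^{200K_j^2}$, \eqref{eq:hit} and \eqref{eq:both} show that a group fails with probability at most $e^{-8}+2e^{-50K_j^2}<0.001$. By Markov's inequality, with probability at least $0.998$ at least half of the groups are successful. No independence between groups is needed.

Take the point $z$ of a successful group. Start at an item of $X_j$ in $B_j(z)$, and follow an $s_j$-chain in $X_j$ to an $s_j$-last item of $X_j$. The chain cannot leave $B(z,r_j+s_j)$, because its first item outside this ball would lie in $A_j(z)$. So it ends at a marked item, and different groups give different items.

We have found at least $G_j/2$ marked $s_j$-last items of $X_j$. If $p_j=1$, all of them are listed. Otherwise, the sample misses them all with probability at most $(1-10/G_j)^{G_j/2}\le e^{-5}$. The total error is less than $0.02$. This proves (2), and with it Proposition~\ref{prop:coarse}. \qed

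\section{Nearly Equal Numbers of Clusters}\label{sec:fine}
Proposition~\ref{prop:coarse} needs a large constant ratio even when $W/\delta$ is small. To remove this loss, we count last items directly, and we use the excursion set test only for the part of the data that this count misses. That part contains long chains, which supply the large ratio.

In this section, let
\[
\sigma=3W,\qquad H=8\bigl\lceil3e^{C_1^2/2}\bigr\rceil,\qquad C_2=3(20H+64).
\]
Let $a$ and $b$ be the numbers of $\sigma$-last and $7\sigma$-last items of the whole stream. Every $7\sigma$-last item is $\sigma$-last, so $b\le a$.

\subsection{Marked Items}
Mark an item $x$ if some later item $y$ satisfies $\sigma<\|x-y\|\le2\sigma$. This rule can be tracked with one bit, as required in Section~\ref{sec:coarse}. We will use the following observation:
\begin{equation}\label{eq:unmarked}
\text{every unmarked item is within distance $\sigma$ of a $\sigma$-last item.}
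\end{equation}
Indeed, a $\sigma$-chain starting at an unmarked item $x$ cannot leave $B(x,\sigma)$, since its first item outside that ball would mark $x$.

\begin{lemma}\label{lem:yes}
If $S$ is $(k_1,W)$-narrow, then every prefix of the stream has at most $k_1$ items that are $\sigma$-last. Moreover, at most $2(k_1-b)$ clusters contain marked items.
\end{lemma}
\begin{proof}
By \eqref{eq:diam}, clusters have diameter at most $\sigma$. The first claim follows from Lemma~\ref{lem:last}(1).

Call a cluster \emph{anchored} if it contains a $7\sigma$-last item, its \emph{anchor}. There are $b$ anchored clusters, and at most $k_1-b$ others. Suppose that a cluster $Q$ with anchor $x$ contains a marked item. The item $y$ that marks it belongs to a different cluster $Q'$, and $\|x-y\|\le3\sigma$. Thus $Q'\subseteq B(x,4\sigma)$. Distinct anchors are more than $7\sigma$ apart, so $Q'$ is not anchored.

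The assignment $Q\mapsto Q'$ is injective, since two anchors that lead to the same $Q'$ would be within $3\sigma+\sigma+3\sigma$ of each other. So at most $k_1-b$ anchored clusters contain marked items.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that $\delta\ge C_2W$, and that $S$ has a $\delta$-separated subset of size $k_2$. Then $S$ has a $4\sigma$-separated subset $P$ with
\[
|P|\ge H\Bigl(k_2-\frac{a+b}2\Bigr),
\]
such that every item within distance $\sigma$ of $P$ is marked.
\end{lemma}
\begin{proof}
The open balls $U_z$ of radius $\delta/2$ around the $k_2$ separated points $z$ are disjoint. Give each $7\sigma$-last item weight $1$, and each other $\sigma$-last item weight $\frac12$. The total weight is $(a+b)/2$. Hence at least $k_2-(a+b)/2$ balls have weight less than $1$. Such a ball contains no $7\sigma$-last item, and at most one $\sigma$-last item. We select $H$ points from each such ball $U_z$.

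Follow a $\sigma$-chain from an occurrence of $z$ to a $\sigma$-last item $y$. If $\|y-z\|>\delta/4$, keep this chain and set $\alpha=0$. Otherwise $y$ lies in $U_z$, so it is not $7\sigma$-last, and there is a later item $y'$ within $7\sigma$ of it. Follow a $\sigma$-chain from $y'$ to a $\sigma$-last item. That item arrives after $y$, so it lies outside $U_z$. In this case, keep the second chain and set $\alpha=\delta/4+7\sigma$.

In both cases, the chain starts at distance at most $\alpha$ from $z$, and ends at distance at least $\alpha+\delta/4-7\sigma$. Our hypothesis says that $\delta/4\ge(5H+16)\sigma$. Therefore the chain contains items $x_0,\dots,x_{H+1}$ with
\[
\alpha+5i\sigma\ \le\ \|x_i-z\|\ \le\ \alpha+(5i+1)\sigma\ \le\ \delta/2-3\sigma .
\]
Their distances from $z$ differ by at least $4\sigma$. Items chosen in this way from different balls are at least $6\sigma$ apart.

Suppose that an unmarked item lies within $\sigma$ of $x_i$. By \eqref{eq:unmarked}, a $\sigma$-last item lies within $2\sigma$ of $x_i$, and hence in $U_z$. The ball $U_z$ contains at most one $\sigma$-last item, and that item is within $2\sigma$ of at most two of the $x_i$. Discarding these leaves at least $H$ points.
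\end{proof}

\subsection{Algorithm and Analysis}
Assume $\delta\ge C_2W$. Decreasing $k_2$ only makes the problem harder, so we may take $k_2=\lceil(1+\eta)k_1\rceil\le2k_1$. Put $\gamma=k_2-k_1\ge\eta k_1$ and $p=\min\{1,10^4k_2/\gamma^2\}$.

\begin{mdframed}
\textbf{The algorithm for $\delta\ge C_2W$.} Steps 1 and 2 run in parallel, with independent randomness.
\begin{enumerate}
\item Maintain $p$-samples of the $\sigma$-last items and of the $7\sigma$-last items. If either reaches size $\lceil6pk_1+\log_2(200n)\rceil$, answer NO. Let $\hat a,\hat b$ be their final sizes divided by $p$.
\item For each $u\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $u\le4k_1$, run the test of Proposition~\ref{prop:coarse} and record its answer. Use the marks above, width $W$, distance $4\sigma$ in place of $\delta$, and
\[
k=12k_1,\qquad\ell_1=3u,\qquad\ell_2=Hu/8 .
\]
\item If $\max\{\hat a,\hat b\}>k_2-\gamma/2$, answer NO.
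\item Otherwise, return the answer recorded for the value $u$ with $u/2\le k_2-\hat b<u$.
\end{enumerate}
\end{mdframed}

The tests in step 2 have $K=C_1$, so the choice of $H$ makes their parameters admissible. The value $u$ in step 4 exists because $\gamma/2\le k_2-\hat b\le2k_1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C=(C_1C_2)^2$. Suppose first that $\delta<C_2W$. Then $K=C_1\max\{1,W/\delta\}$ satisfies $K^2\le CW^2/\delta^2$. So \eqref{eq:main} gives $k_2\ge\lfloor e^{K^2}\rfloor k_1\ge e^{K^2/2}k_1$. Apply Proposition~\ref{prop:coarse} with all items marked, $k=\ell_1=k_1$ and $\ell_2=k_2$.

For $\delta\ge C_2W$, use the algorithm above. Consider a $p$-sample of a fixed set of at most $k_2$ items. Its size divided by $p$ is an unbiased estimate of the size of the set, with variance at most $k_2(1-p)/p\le\gamma^2/10^4$. By Chebyshev's inequality, the error exceeds $\gamma/8$ with probability less than $0.01$. If $|\hat b-b|\le\gamma/8$ and step 4 is reached, then
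\begin{equation}\label{eq:u}
3u/8\le k_2-b\le9u/8 .
\end{equation}
The choice of $u$ depends only on step 1. Conditionally on that step, the selected test therefore keeps its success probability of $0.9$.

Let $S$ be $(k_1,W)$-narrow. By Lemma~\ref{lem:yes} and \eqref{eq:chernoff}, step 1 overflows with probability at most $0.01$. With probability at least $0.98$, both estimates have error at most $\gamma/8$. In that case step 3 does not answer NO, since $b\le a\le k_2-\gamma$. By Lemma~\ref{lem:yes} and \eqref{eq:u}, at most $2(k_1-b)\le3u=\ell_1$ clusters contain marked items. The selected test thus answers YES with probability at least $0.9$.

Let $S$ have a $\delta$-separated subset of size $k_2$. If $a>k_2$, apply the Chebyshev bound to any fixed $k_2$ of the $\sigma$-last items. With probability at least $0.99$ we get $\hat a\ge k_2-\gamma/8$, and the answer is NO. If $a\le k_2$, then $|\hat b-b|\le\gamma/8$ with probability at least $0.99$. Either the algorithm answers NO before step 4, or Lemma~\ref{lem:no} and \eqref{eq:u} give a set $P$ with
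\[
|P|\ge H\,\frac{k_2-b}2\ge\frac{3Hu}{16}\ge\ell_2 .
\]
This set is $4\sigma$-separated, and all items within $\sigma$ of it are marked. The selected test thus answers NO with probability at least $0.9$. In every case, the total error is at most $0.13$.

Step 1 stores $O(\eta^{-2}+\log n)$ vectors. Step 2 runs $O(\log(2/\eta))$ tests, and their ratios $k/\ell_1$ sum to $O(1/\eta)$. Together, these tests store
\[
O\bigl((\eta^{-1}+\log(2/\eta)\log n)\log\log n\bigr)=O(\eta^{-2}+\log^2n)
\]
vectors. The time per item is $O(d)$ times the memory bound.
\end{proof}

\subsection{Distributed Data and the Clustering Radius}
\begin{corollary}\label{cor:dist}
Let a finite set $S$ be distributed among $M$ nodes, and suppose that \eqref{eq:main} holds with $4C$ in place of $C$. The two cases of Theorem~\ref{thm:main} can be distinguished with each node sending one message of $O(\eta^{-2}+\log^2(Mk_2))$ vectors, regardless of $|S|$. With $W=\eps\sqrt d$, this applies to $\yes$ and $\no$.
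\end{corollary}
\begin{proof}
Each node replaces its data by a maximal $\delta/4$-separated subset. If some node obtains $k_2$ or more vectors, then $S$ is not $(k_1,W)$-narrow, by Lemma~\ref{lem:relation} and $4C\ge16C_0$. The answer is then NO. Otherwise, at most $Mk_2$ vectors remain. Narrowness is preserved, and any $k_2$ vectors that were $\delta$-separated have $\delta/2$-separated representatives. Run Theorem~\ref{thm:main} with distance $\delta/2$, passing its state from each node to the next.
\end{proof}

\begin{corollary}
Let $R_k$ be the least radius at which $k$ balls cover $S$, and suppose that $1\le R_k\le\Delta$ for a known $\Delta\ge16$. A one-pass algorithm storing $O((\eta^{-2}+\log^2n)\log\Delta\log\log\Delta)$ vectors outputs, with probability at least $2/3$, a number $\hat R$ with
\[
R_{\lfloor(1+\eta)k\rfloor}\ \le\ \hat R\ \le\ O\bigl(\sqrt{\min\{d,\log n\}}\bigr)\,R_k .
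\]
\end{corollary}
\begin{proof}
For $\eps=1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$, apply Theorem~\ref{thm:main} with $k_1=k$, $k_2=\lfloor(1+\eta)k\rfloor+1$ and $\delta=\eps\sqrt{2Cd_*}$. Take the majority of $O(\log\log\Delta)$ repetitions, so that all the guarantees hold together with probability at least $2/3$. Output the least $\delta$ for which the answer is YES. The corresponding $\eps$ is at most $2R_k$. For this $\delta$, a maximal $\delta$-separated subset of $S$ has fewer than $k_2$ elements, and the balls of radius $\delta$ around them cover $S$.
\end{proof}

\section{A Lower Bound for Maxima}\label{sec:lower}
We prove Theorem~\ref{thm:lower} by adding many random points to a union of random balls. The added points change the correct answer, but they are unlikely to change any of the maxima.

\subsection{The Two Inputs}
Let $[x]$ be a nearest point to $x$ in the grid $(\eps/\sqrt d)\mathbb Z^d$, with ties broken lexicographically. Then $\|x-[x]\|\le\eps/2$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing volumes, a ball of radius $\eps$ contains at most $(\frac32\sqrt{2\pi e})^d\le7^d$ grid points.

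Put $N=\lceil k_2e^{-d}\rceil$ and $\theta=1000\delta/\sqrt d$. Let $\mu$ be the uniform mixture of $N$ Gaussian measures $\mu_1,\dots,\mu_N$, each with covariance $\theta^2I_d$. Bounding the density by its maximum, each $\mu_i$ gives every ball of radius $2\delta$ a mass of at most $(2\sqrt e/1000)^d\le e^{-d}/100$. We can therefore place the means so far apart that two independent samples from $\mu$ are within $2\delta$ with probability at most $e^{-d}/(50N)\le1/(50k_2)$.

Draw $c_1,\dots,c_{k_1}$ and $y_1,\dots,y_{2k_2}$ independently from $\mu$, and set
\[
S_0=\bigl\{[x]:\ \|x-c_i\|\le\eps/2\text{ for some }i\bigr\},\qquad S_1=S_0\cup\{[y_1],\dots,[y_{2k_2}]\}.
\]
Both sets have at most $7^dk_1+2k_2$ elements, and $S_0\in\yes$ always.

The expected number of pairs among the $y_i$ that are within $2\delta$ is at most $k_2/25$. With probability at least $24/25$, there are at most $k_2$ such pairs. Delete one point from each. At least $k_2$ points remain, and after rounding their distances are at least $2\delta-\eps\ge\delta$. Thus
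\begin{equation}\label{eq:S1}
\Pr(S_1\in\no)\ge24/25 .
\end{equation}

\subsection{Probability for a Maximum to Change}
Put
\[
\Lambda=\frac{40mk_2}{k_1},\qquad q=\frac1{40mk_2},\qquad s=\frac{\eps}{2\theta},\qquad d'=\min\{d,\log k_2\}.
\]
We have $Nq\le e^{-d'}/20$. Define $u>0$ by $\Phi(-u)=Nq$. Integrating the normal density, and using $(u+y)^2/2\le u^2+y^2$, gives $\Phi(-u)\ge e^{-u^2}/4$. Hence $u\ge\sqrt{d'}$.

\begin{lemma}\label{lem:change}
If $su\ge8\log\Lambda$, then for every fixed function $f:\R^d\to\R$,
\[
\Pr\Bigl(\max_{S_0}f\ne\max_{S_1}f\Bigr)\le\frac3{40m}.
\]
\end{lemma}
\begin{proof}
The function $F(x)=f([x])$ is Borel. Choose $t$ with $\mu(F>t)\le q\le\mu(F\ge t)$. The probability that some $F(y_i)$ exceeds $t$ is at most $2k_2q=1/(20m)$. It remains to show that $\Pr(\max_{S_0}f<t)\le1/(40m)$.

Since $\mu$ has no atoms, there is a Borel set $E\subseteq\{F\ge t\}$ with $\mu(E)=q$. Let $E^+$ be its open $\eps/2$-neighborhood. If some $c_i$ lies in $E^+$, then $\max_{S_0}f\ge t$.

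Suppose that $s\le2u$. Each component has $\mu_i(E)\le Nq$. If this mass is positive, write it as $\Phi(-u_i)$ with $u_i\ge u$. By (G5), and a shift of the normal density,
\[
\mu_i(E^+)\ge\Phi(-u_i+s/2)\ge e^{su_i/2-s^2/8}\,\Phi(-u_i)\ge e^{su/4}\mu_i(E).
\]
Averaging over the components gives $\mu(E^+)\ge\Lambda^2q=\Lambda/k_1$. So all the $c_i$ miss $E^+$ with probability at most $e^{-\Lambda}\le1/(40m)$.

Suppose instead that $s>2u$. Since $s<\sqrt d$, we have $d'\le u^2<d$. Thus $k_2<e^d$ and $N=1$. By (G5), already $c_1$ misses $E^+$ with probability at most $\Phi(u-s)\le\Phi(-u)=q\le1/(40m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $su\ge8\log\Lambda$. Run the algorithm on $S_0$ and $S_1$ with the same randomness. By Lemma~\ref{lem:change} and a union bound, its two answers differ with probability at most $3/40$. It therefore answers YES on $S_1$ with probability at least $2/3-3/40$. By \eqref{eq:S1}, this probability is at most $1/3+1/25$, a contradiction. Hence
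\[
8\log\Lambda>su\ge\frac{\eps}{2000\,\delta}\sqrt{dd'} ,
\]
which proves the theorem with $c=1/16000$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Sampling the pieces of an excursion set solves the clustering promise problem at separation $O(\sqrt{\min\{d,\log n\}})$, with ratio $1+\eta$ and for any number of clusters. In the worst case, polynomially many maxima need a separation of order at least $d/\log d$, whatever fields are used.

Two questions remain open. Our range of parameters is optimal, up to constants, for clusters of given Gaussian width, but we do not know whether an algorithm that also exploits the small radius of the balls can reach separation $o(\sqrt d)$. We also do not know whether separation $O(\sqrt d)$ is possible in one pass with memory polynomial in $d$ and $\log k_2$, independently of the length of the stream.

\end{document}
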